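# A derivative-free correction of the reversible PDHG: finite termination for piecewise linear-quadratic problems and superlinear convergence under semismoothness and an error bound

Claude

*Autonomous unpublished manuscript*

**Abstract** The reversible primal-dual hybrid gradient method (RPDHG) of Xu converges with an ergodic $\mathcal O(1/t)$ rate when $rs>\rho(A^TA)/4$. Xu asked whether a higher order is possible. The method itself can be merely linear, but we show that an additional correction changes this. The correction is deterministic and uses only the two PDHG subproblems, function values and matrix-vector products. Under the same condition on $r$ and $s$, the corrected method keeps global convergence and the $\mathcal O(1/t)$ rate. In exact arithmetic, it solves every solvable piecewise linear-quadratic problem in finitely many steps. If a local error bound holds at the limit and the proximal maps are semismooth of some positive order there, it converges superlinearly for suitable parameters. The order per cycle can be made arbitrarily close to two in the strongly semismooth case. We assume neither uniqueness of the solution, nor strict complementarity, nor differentiability at the solution. For $N$ unknowns, a cycle asymptotically takes $\mathcal O(N)$ subproblem solves, and the correction stores $\mathcal O(N^2)$ numbers.

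**Keywords** Error bound · Finite termination · Primal-dual hybrid gradient method · Saddle point problem · Semismoothness · Superlinear convergence

## 1 Introduction

This paper concerns the problem

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\big\{\Phi(x,y):=\theta_1(x)-y^TAx-\theta_2(y)\big\}.\tag{1}$$

Here $A\in\Re^{m\times n}$, the functions $\theta_1:\Re^n\to\Re$ and $\theta_2:\Re^m\to\Re$ are convex, and the sets $\mathcal X$ and $\mathcal Y$ are closed and convex. We suppose that a saddle point exists and put $N=n+m$. Linear, quadratic and conic programs have this form, as do total variation (TV) models in imaging.

Given $u=(x,y)$ and $r,s>0$, the primal-dual hybrid gradient method (PDHG) [23] computes $\tilde u=(\tilde x,\tilde y)$ by

$$\begin{cases}\tilde x=\arg\min\big\{\Phi(x',y)+\frac r2\|x'-x\|^2\;\big|\;x'\in\mathcal X\big\},\\[2pt] \tilde y=\arg\max\big\{\Phi(\tilde x,y')-\frac s2\|y'-y\|^2\;\big|\;y'\in\mathcal Y\big\}.\end{cases}\tag{2}$$

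Iterating (2) need not converge [7]. Convergence is restored by extrapolation [4] or by a correction step [8]. Xu's RPDHG [20] corrects along a Newton-like direction. Its main theorems give global convergence and an ergodic $\mathcal O(1/t)$ rate for $rs>\rho(A^TA)/4$, and the paper ends by asking for a higher order. Later work has enlarged or adapted the step sizes [18,21]. Linear convergence is known for linear programs [2] and, locally and under regularity conditions, for semidefinite programs [11].

Faster than linear convergence has been obtained in three main ways.

- *Semismooth Newton methods* use generalized Jacobians. Their analysis relies on nonsingularity [14], or on an error bound together with strict complementarity [9].
- *Quasi-Newton and secant methods* avoid Jacobians. The superlinear results in [10,17] need a differentiability property of the operator or of the fixed-point residual. The multidimensional results in [13] use an explicit composite structure.
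- *The SuperPolyak method* of Charisopoulos and Davis [5] is the closest to ours. It allows nonsmoothness and nonisolated solutions. Applied to a fixed-point residual, it needs generalized gradients of that residual, and a semismoothness estimate that is uniform along the solution set.

We add to the RPDHG a correction that needs no derivative of either subproblem. Under $rs>\rho(A^TA)/4$ we prove the following.

1. Global convergence and the ergodic $\mathcal O(1/t)$ rate are preserved, where $t$ counts all subproblem solves (Theorems 1 and 2).
2. On every piecewise linear-quadratic problem, the method stops at an exact solution (Theorem 3).
3. Under an error bound and semismoothness of positive order, both assumed only at the limit point, convergence is superlinear for suitable parameters (Theorem 4). One choice of parameters works for all semialgebraic problems that satisfy the error bound (Corollary 1).

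To our knowledge, statements 2 and 3 are new for methods that access (1) only through proximal steps, function values and products with $A$ and $A^T$.

Several ingredients are borrowed. Projection onto accumulated linear equations is the device of [5]. The trapezoidal defect of function values appears in modified secant equations [19], and the exactness of the trapezoidal rule for quadratics underlies the Polyak-type method in [6]. The determinant estimate in Lemma 4 is standard for recursive least squares [1]. Safeguards with summable perturbations are used in [17,22]. Our contributions are the equation of Section 3.2, which remains accurate across kinks, and an acceptance rule for which semismoothness at a single point suffices.

Section 2 collects notation and assumptions. Section 3 derives the method and Section 4 analyzes it. Section 5 gives examples and shows that the error bound alone is not enough.

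## 2 Preliminaries

### 2.1 The optimality condition

Write $\mathcal U=\mathcal X\times\mathcal Y$, $\theta(u)=\theta_1(x)+\theta_2(y)$ and $F(u)=(-A^Ty,Ax)$. For $u,u'\in\mathcal U$ let

$$\operatorname{gap}(u,u')=\theta(u)-\theta(u')+(u-u')^TF(u').$$

This function is convex in $u$. A point $u^*\in\mathcal U$ belongs to the solution set $\mathcal U^*$ exactly when $\operatorname{gap}(u,u^*)\ge0$ for all $u\in\mathcal U$.

Define the proximal maps

$$P_1(z)=\arg\min_{x\in\mathcal X}\big\{\theta_1(x)+\tfrac r2\|x-z\|^2\big\},\qquad P_2(z)=\arg\min_{y\in\mathcal Y}\big\{\theta_2(y)+\tfrac s2\|y-z\|^2\big\}.$$

Then (2) reads

$$\tilde x=P_1(z_1),\quad z_1=x+A^Ty/r,\qquad \tilde y=P_2(z_2),\quad z_2=y-A\tilde x/s.\tag{3}$$

The residual $e(u)=(e_x,e_y)=u-\tilde u$ is Lipschitz continuous on $\Re^N$, and its zero set is $\mathcal U^*$. An *evaluation* means one call of $P_1$ and one of $P_2$, together with the values of $\theta_1,\theta_2$ at the results and a bounded number of products with $A$ and $A^T$.

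### 2.2 The RPDHG step

Throughout the paper, $r,s>0$, $rs>\rho(A^TA)/4$ and $\gamma\in(0,2)$. Put

$$Q=\begin{pmatrix}rI&A^T\\0&sI\end{pmatrix},\qquad G=QQ^T,\qquad \underline\alpha=\tfrac12\lambda_{\min}(Q+Q^T)>0.$$

We write $\|u\|_G=\|Q^Tu\|$, and $\operatorname{dist}(u)$ for the $G$-distance from $u$ to $\mathcal U^*$. For $e=e(u)\ne0$, the RPDHG step is

$$u^+=u-\gamma\alpha Q^{-T}e,\qquad \alpha=\frac{e^TQe}{\|e\|^2}\ge\underline\alpha.\tag{4}$$

The next inequality is from [20]. We include its short proof.

**Lemma 1** *For every $u'\in\mathcal U$,*

$$\|u^+-u'\|_G^2\le\|u-u'\|_G^2-2\gamma\alpha\operatorname{gap}(\tilde u,u')-\gamma(2-\gamma)\alpha^2\|e\|^2.\tag{5}$$

*Proof* The optimality conditions of (2) and the skew-symmetry of $F$ give $\operatorname{gap}(\tilde u,u')\le(\tilde u-u')^TQe$. Moreover,

$$\|u^+-u'\|_G^2=\|u-u'\|_G^2-2\gamma\alpha(u-u')^TQe+\gamma^2\alpha^2\|e\|^2.$$

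Substitute $(u-u')^TQe=(\tilde u-u')^TQe+\alpha\|e\|^2$. □

In particular, an RPDHG step does not increase the $G$-distance to any solution, and $e\to0$ along any infinite run of such steps.

### 2.3 Assumptions for the local results

For $\bar u=(\bar x,\bar y)\in\mathcal U^*$, put $\bar z_1=\bar x+A^T\bar y/r$ and $\bar z_2=\bar y-A\bar x/s$. The following conditions are used only where stated.

**(P)** The functions $\theta_1,\theta_2$ are piecewise linear-quadratic, and $\mathcal X,\mathcal Y$ are polyhedral.

**(S)** There are $\beta\in(0,1]$ and $C_s\ge0$ such that, for $i=1,2$ and almost every $z$ near $\bar z_i$,

$$\|P_i(z)-P_i(\bar z_i)-P_i'(z)(z-\bar z_i)\|\le C_s\|z-\bar z_i\|^{1+\beta}.$$

**(E)** There is $\kappa>0$ such that $\operatorname{dist}(u)\le\kappa\|e(u)\|$ for all $u$ near $\bar u$.

The derivative in (S) exists almost everywhere because $P_i$ is Lipschitz. The algorithm never uses it. Condition (S) follows from semismoothness of order $\beta$ at $\bar z_i$, and the case $\beta=1$ is called strong semismoothness. Condition (E) is the usual local error bound.

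We use two known facts.

- Under (P), each $P_i$ is piecewise affine with finitely many closed polyhedral pieces [15, Proposition 12.30]. Only pieces containing $\bar z_i$ meet a small neighborhood of $\bar z_i$. Hence (S) holds at every solution with $C_s=0$.
- A locally Lipschitz semialgebraic map is semismooth of some positive order at each point [3]. Hence (S) holds at every solution, for some $\beta>0$, if $\theta_1,\theta_2,\mathcal X,\mathcal Y$ are semialgebraic.

## 3 Algorithm

### 3.1 Motivation

Let $f$ be convex and piecewise linear-quadratic, and let $\bar\xi\in\partial f(\bar x)$. For every pair $\xi\in\partial f(x)$ close to $(\bar x,\bar\xi)$, the trapezoidal rule is exact:

$$2[f(x)-f(\bar x)]=(\xi+\bar\xi)^T(x-\bar x).$$

This holds whichever piece contains $x$. If we subtract two such identities, the unknown numbers $f(\bar x)$ and $\bar\xi^T\bar x$ cancel, and an equation affine in $(\bar x,\bar\xi)$ remains. For the first block of (1), $\bar\xi=A^T\bar y$ is itself linear in the solution. Two proximal steps therefore give a linear equation for $\bar u$, without identifying any active piece. We choose the second step so that the current point violates this equation.

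### 3.2 A linear equation from two evaluations

Let $e=e(u)\neq0$, and let $z_1,z_2$ be as in (3). Solve both subproblems once more, with the proximal centers moved to $\tilde x$ and $\tilde y$:

$$\hat x=P_1(z_1-e_x),\qquad \hat y=P_2(z_2-e_y).$$

The optimality conditions give subgradients of $\theta_1$ on $\mathcal X$ at $\tilde x,\hat x$, and of $\theta_2$ on $\mathcal Y$ at $\tilde y,\hat y$:

$$\begin{aligned}\xi&=A^Ty+re_x,&\hat\xi&=A^Ty+r(\tilde x-\hat x),\\ \eta&=-A\tilde x+se_y,&\hat\eta&=-A\tilde x+s(\tilde y-\hat y).\end{aligned}$$

Set $h_x=\hat x-\tilde x$, $h_y=\hat y-\tilde y$, $h_\xi=\hat\xi-\xi$ and $h_\eta=\hat\eta-\eta$. The trapezoidal defects are

$$\delta_1=2[\theta_1(\hat x)-\theta_1(\tilde x)]-(\xi+\hat\xi)^Th_x,\qquad \delta_2=2[\theta_2(\hat y)-\theta_2(\tilde y)]-(\eta+\hat\eta)^Th_y.$$

Define affine functions of $u'=(x',y')$ by

$$\begin{aligned}\phi_1(u')&=\delta_1+(\xi-A^Ty')^Th_x-h_\xi^T(\tilde x-x'),\\ \phi_2(u')&=\delta_2+(\eta+Ax')^Th_y-h_\eta^T(\tilde y-y'),\\ \psi_u(u')&=\big[\phi_1(u')+\tfrac14\phi_2(u')\big]\big/\|e\|.\end{aligned}\tag{6}$$

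We call $\psi_u=0$ the *secant equation* at $u$.

**Lemma 2** *There are constants $c_0,L>0$, depending only on $A,r,s$, such that every $u\notin\mathcal U^*$ satisfies*

$$|\psi_u(u)|\ge c_0\|e(u)\|,\qquad \|\nabla\psi_u\|_{G^{-1}}\le L.$$

*Proof* By construction, $rh_x+h_\xi=-re_x$. The subgradient inequalities give

$$\xi^Th_x\le\theta_1(\hat x)-\theta_1(\tilde x)\le\hat\xi^Th_x.$$

Therefore

$$|\delta_1|\le h_\xi^Th_x\le\frac1{4r}\|rh_x+h_\xi\|^2=\frac r4\|e_x\|^2.$$

Since $h_\xi^Th_x\ge0$, we also have $\|h_x\|\le\|e_x\|$ and $\|h_\xi\|\le r\|e_x\|$. In the same way, $sh_y+h_\eta=-se_y$, and

$$|\delta_2|\le\tfrac s4\|e_y\|^2,\qquad\|h_y\|\le\|e_y\|,\qquad\|h_\eta\|\le s\|e_y\|.$$

As $\nabla\phi_1=(h_\xi,-Ah_x)$ and $\nabla\phi_2=(A^Th_y,h_\eta)$, the bound on $\nabla\psi_u$ follows.

At $u'=u$ we have $\xi-A^Ty=re_x$ and $\eta+Ax=se_y+Ae_x$. Thus

$$\phi_1(u)=\delta_1-r\|e_x\|^2,\qquad \phi_2(u)=\delta_2-s\|e_y\|^2+h_y^TAe_x.$$

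Put $X=\sqrt r\|e_x\|$ and $Y=\sqrt s\|e_y\|$. Using $\|A\|\le2\sqrt{rs}$ and $\frac12XY\le\frac12X^2+\frac18Y^2$, we obtain

$$-\phi_1(u)-\tfrac14\phi_2(u)\ge\tfrac34X^2+\tfrac3{16}Y^2-\tfrac12XY\ge\tfrac14X^2+\tfrac1{16}Y^2.$$

So we may take $c_0=\min\{r,s\}/16$. □

**Lemma 3** *Let (S) hold at $\bar u\in\mathcal U^*$. There are $\varrho>0$ and $K\ge0$ such that*

$$|\psi_u(\bar u)|\le K\|u-\bar u\|_G^{1+\beta}\qquad\text{whenever }u\notin\mathcal U^*\text{ and }\|u-\bar u\|_G\le\varrho.\tag{7}$$

*Under (P), this holds with $K=0$.*

*Proof* Consider the first block. Let $p(z)=r(z-P_1(z))$. The Moreau envelope

$$M(z)=\theta_1(P_1(z))+\frac1{2r}\|p(z)\|^2$$

is continuously differentiable with $\nabla M=p$. We have $P_1(\bar z_1)=\bar x$ and $p(\bar z_1)=A^T\bar y$. Define

$$E(z)=2[\theta_1(P_1(z))-\theta_1(\bar x)]-(p(z)+A^T\bar y)^T(P_1(z)-\bar x).$$

Since $p(z_1)=\xi$ and $p(z_1-e_x)=\hat\xi$, expansion gives

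$$E(z_1-e_x)-E(z_1)=\delta_1+(\xi-A^T\bar y)^Th_x-h_\xi^T(\tilde x-\bar x)=\phi_1(\bar u).\tag{8}$$

Substituting $P_1(z)=z-p(z)/r$ in the definition of $E$, we get

$$E(z)=2[M(z)-M(\bar z_1)]-(p(z)+p(\bar z_1))^T(z-\bar z_1).$$

Hence $E$ is locally Lipschitz. Wherever $p$ is differentiable, $p'(z)$ is symmetric because $p$ is a gradient. At these points,

$$\begin{aligned}\nabla E(z)&=p(z)-p(\bar z_1)-p'(z)(z-\bar z_1)\\&=-r\big[P_1(z)-P_1(\bar z_1)-P_1'(z)(z-\bar z_1)\big].\end{aligned}$$

By (S), for small $\tau>0$ we have $\|\nabla E\|\le rC_s\tau^{1+\beta}$ almost everywhere in the ball of radius $\tau$ about $\bar z_1$. Thus $E$ is Lipschitz on that ball with this constant.

The points $z_1$ and $z_1-e_x$ are Lipschitz functions of $u$, and both equal $\bar z_1$ at $u=\bar u$. We may therefore take $\tau$ to be a fixed multiple of $\|u-\bar u\|_G$. Then (8) gives

$$|\phi_1(\bar u)|\le C\,C_s\|u-\bar u\|_G^{1+\beta}\|e_x\|$$

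with $C$ independent of $u$. The same argument applies to the second block, with $P_2$, $s$ and $-A\bar x$ in place of $P_1$, $r$ and $A^T\bar y$. Dividing by $\|e\|$ proves (7), with $K$ proportional to $C_s$. □

### 3.3 The secant-corrected RPDHG

A *sweep* from a point $v$ generates trial points $w^0=v,w^1,\dots$. We write $\psi_j=\psi_{w^j}$ and $a_j=\nabla\psi_j$. Fix an integer $T>N$.

**Exact sweep.** For $j=1,\dots,N$, let $w^j$ be the $G$-projection of $v$ onto

$$\mathcal L_j=\{w\mid\psi_0(w)=\dots=\psi_{j-1}(w)=0\}.$$

The sweep is abandoned if this set is empty.

**Regularized sweep with parameter $\lambda>0$.** For $j=0,\dots,T-1$, let $w^j$ minimize

$$J_j(w)=\lambda^2\|w-v\|_G^2+\sum_{i<j}\psi_i(w)^2.\tag{9}$$

With $V_j=\lambda^2G+\sum_{i<j}a_ia_i^T$, this is the recursion

$$w^{j+1}=w^j-\frac{\psi_j(w^j)}{1+a_j^TV_j^{-1}a_j}\,V_j^{-1}a_j.$$

The matrix $G^{-1}=Q^{-T}Q^{-1}$ is explicit. With rank-one updates, a trial in either sweep costs $\mathcal O(N^2)$ arithmetic operations besides its evaluations. The residual is computed at every trial point, but the last point of a sweep needs no secant equation. The two sweeps together thus take at most $(2N+1)+(2T-1)\le4T$ evaluations.

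> **Secant-corrected RPDHG.** Choose $u^1\in\Re^N$, $\Delta_1>0$ and numbers $\nu_k\in(0,1)$. Stop as soon as a point with zero residual is found. Cycle $k=1,2,\dots$ has four stages.
>
> **(A)** Starting at $u^k$, take $T$ steps (4). Continue, if necessary, until the current iterate $v^k$ satisfies $k\|e(v^k)\|\le\Delta_k$.
>
> **(B)** Run the exact sweep from $v^k$.
>
> **(C)** Run the regularized sweep from $v^k$ with $\lambda_k=(\Delta_k/\Delta_1)^{\nu_k}$. Let $b^k$ be a trial point of this sweep with the smallest residual norm.
>
> **(D)** If $\|b^k-v^k\|_G\le\Delta_k$, accept $b^k$ and set
> $$u^{k+1}=b^k,\qquad\Delta_{k+1}=\min\{\Delta_k/4,\;(k+1)^2\|e(b^k)\|\}.$$
> Otherwise set $u^{k+1}=v^k$ and $\Delta_{k+1}=\Delta_k/4$.

Stage (A) is finite by Lemma 1. Stage (B) serves only to detect an exact solution. The method does not use $\kappa$, $K$ or $\varrho$.

## 4 Convergence

The points visited in stage (A), including $u^k$ and $v^k$, are called *main iterates*. Let $\ell_k=\|u^{k+1}-v^k\|_G$ be the length of the jump in stage (D). By construction,

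$$\ell_k\le\Delta_k,\qquad\Delta_k\le4^{1-k}\Delta_1,\qquad\sum_{j>k}\ell_j\le\Delta_k/3.\tag{10}$$

Let $u$ be a main iterate of cycle $k$, and let $u'$ be any later main iterate. Lemma 1 gives

$$\|u'-u^*\|_G\le\|u-u^*\|_G+\ell_k+\Delta_k/3\qquad\text{for all }u^*\in\mathcal U^*.\tag{11}$$

Taking for $u^*$ the solution nearest to $u$ yields

$$\|u'-u\|_G\le2\operatorname{dist}(u)+\ell_k+\Delta_k/3.\tag{12}$$

### 4.1 Global convergence

**Theorem 1** *Either the method stops at a solution of (1), or its main iterates converge to a solution $\bar u$.*

*Proof* Suppose that the method does not stop. By (11), the sequence $\{v^k\}$ is bounded, so it has a cluster point $\bar u$. Since $\|e(v^k)\|\le\Delta_k/k\to0$, we have $\bar u\in\mathcal U^*$. By (10) and (11), every main iterate after $v^k$ lies within $\|v^k-\bar u\|_G+\frac43\Delta_k$ of $\bar u$. This bound tends to zero along a subsequence. □

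### 4.2 Ergodic convergence rate

Suppose that $t\ge1$ evaluations have been made and the method has not stopped. Index by $I_t$ those evaluations that belong to steps (4). Let $\tilde u_{(i)}$ and $\alpha_{(i)}$ be their predictors and step sizes, and put

$$\tilde u_t=\sum_{i\in I_t}\alpha_{(i)}\tilde u_{(i)}\Big/\sum_{i\in I_t}\alpha_{(i)}.$$

**Theorem 2** *Let $D=\operatorname{dist}(u^1)$. For every $u'\in\mathcal U$,*

$$\operatorname{gap}(\tilde u_t,u')\le\frac{5}{2\gamma\underline\alpha\,t}\Big\{\|u'-u^1\|_G^2+3\Delta_1\big(\|u'-u^1\|_G+2D+2\Delta_1\big)\Big\}.$$

*Proof* By (10) and (12), every main iterate lies within $B=\|u'-u^1\|_G+2D+\frac43\Delta_1$ of $u'$. The jump in cycle $k$ therefore increases the squared distance to $u'$ by at most $2B\ell_k$. Sum (5) over $I_t$, and use $\sum_k\ell_k\le\frac43\Delta_1$ and the convexity of the gap. This gives

$$2\gamma\Big(\sum_{i\in I_t}\alpha_{(i)}\Big)\operatorname{gap}(\tilde u_t,u')\le\|u'-u^1\|_G^2+\tfrac83\Delta_1B.$$

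Every cycle begins with at least $T$ steps (4) and contains at most $4T$ other evaluations. Hence $|I_t|\ge t/5$, and $\sum_{i\in I_t}\alpha_{(i)}\ge\underline\alpha t/5$. □

The term containing $\Delta_1$ can be made as small as desired. Apart from that term and the factor 5, this is the worst-case bound of [20].

### 4.3 Finite termination

**Theorem 3** *Under (P), the method stops at an exact solution after finitely many evaluations, for every starting point. Moreover, each $\bar u\in\mathcal U^*$ has a neighborhood from which the exact sweep finds a solution within $2N+1$ evaluations.*

*Proof* Take $\varrho$ from Lemma 3, with $K=0$, and let $\|v-\bar u\|_G\le\varrho$. Put $\mathcal L_0=\Re^N$.

Suppose that $\bar u\in\mathcal L_j$ and that $w^j$ is not a solution. Projection onto $\mathcal L_j$ gives $\|w^j-\bar u\|_G\le\|v-\bar u\|_G\le\varrho$. Hence $\psi_j(\bar u)=0$ by Lemma 3, and $\bar u\in\mathcal L_{j+1}$. On the other hand, $\psi_j(w^j)\ne0$ by Lemma 2, so $w^j\in\mathcal L_j\setminus\mathcal L_{j+1}$. The dimension of the affine set therefore drops by one.

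If none of $w^0,\dots,w^{N-1}$ is a solution, it follows that $\mathcal L_N=\{\bar u\}$ and $w^N=\bar u$. This proves the second assertion.

If the method never stopped, Theorem 1 would give $v^k\to\bar u$ for some solution $\bar u$. Stage (B) would then find a solution for large $k$, a contradiction. □

### 4.4 Superlinear convergence

Put $\chi=1-N/T>0$. The following lemma describes a single regularized sweep. It does not use the error bound.

**Lemma 4** *Let (7) hold at $\bar u\in\mathcal U^*$. Let $d=\|v-\bar u\|_G$ and $\lambda\in(0,1]$ satisfy*

$$2d\le\varrho,\qquad\sqrt T\,K(2d)^{1+\beta}\le\lambda d.\tag{13}$$

*If no trial point of the regularized sweep from $v$ is a solution, then*

$$\max_{j<T}\|w^j-v\|_G\le\sqrt2\,d,\qquad\min_{j<T}\|e(w^j)\|\le C_1\lambda^\chi d,$$

*where $C_1=\sqrt3\,c_0^{-1}(1+TL^2/N)^{N/(2T)}$.*

*Proof* We show by induction that $\|w^j-\bar u\|_G\le2d$ for $j<T$. Suppose that this holds for all indices $i<j$. Then (7) and (13) give $|\psi_i(\bar u)|\le\lambda d/\sqrt T$ for these indices. Since $J_j$ is a quadratic with minimizer $w^j$,

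$$J_j(w^j)+\|w^j-\bar u\|_{V_j}^2=J_j(\bar u)\le2\lambda^2d^2.\tag{14}$$

As $V_j\succeq\lambda^2G$, we obtain $\|w^j-\bar u\|_G\le\sqrt2\,d$, which completes the induction. Since $J_j(w^j)\ge\lambda^2\|w^j-v\|_G^2$, inequality (14) also proves the first assertion.

Put $\sigma_j^2=a_j^TV_j^{-1}a_j$. Lemma 2, (14) and the Cauchy–Schwarz inequality give

$$\begin{aligned}c_0\|e(w^j)\|&\le|\psi_j(\bar u)|+|a_j^T(w^j-\bar u)|\\&\le\lambda d\,(1+\sqrt2\,\sigma_j)\le\sqrt3\,\lambda d\,(1+\sigma_j^2)^{1/2}.\end{aligned}\tag{15}$$

Next, $\det V_{j+1}=(1+\sigma_j^2)\det V_j$. The matrix $\lambda^{-2}G^{-1/2}V_TG^{-1/2}$ has trace at most $N+TL^2/\lambda^2$. The arithmetic-geometric mean inequality and $\lambda\le1$ therefore yield

$$\prod_{j<T}(1+\sigma_j^2)=\frac{\det V_T}{\det(\lambda^2G)}\le\Big(1+\frac{TL^2}{N\lambda^2}\Big)^N\le\Big(1+\frac{TL^2}N\Big)^N\lambda^{-2N}.$$

Some factor on the left is at most the $T$-th root of the right side. Use that index in (15). □

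If the solutions are not isolated, the limit $\bar u$ may be much farther from $v^k$ than the solution set is, and (S) is available only at $\bar u$. The rule in stage (D) controls this by bounding all future jumps in terms of $\Delta_k$.

**Theorem 4** *Suppose that the method does not stop, and that (S) and (E) hold at its limit $\bar u$. Let*

$$\limsup_{k\to\infty}\nu_k<\beta,\qquad\frac{k\nu_k}{\log k}\to\infty,\tag{16}$$

*and fix $0<c<1-N/T$. For all sufficiently large $k$, cycle $k$ takes at most $5T$ evaluations and*

$$\|u^{k+1}-\bar u\|_G\le\|u^k-\bar u\|_G^{\,1+c\nu_k}.\tag{17}$$

*Moreover, $\|u^{k+1}-\bar u\|_G/\|u^k-\bar u\|_G\to0$.*

*Proof* Throughout, $k$ is sufficiently large, and $C$ denotes constants independent of $k$.

*Step 1: the limit is close to $v^k$.* By (E) and stage (A), $\operatorname{dist}(v^k)\le\kappa\Delta_k/k$. Letting $u'\to\bar u$ in (12), we get

$$d_k:=\|v^k-\bar u\|_G\le\frac{2\kappa}k\Delta_k+\ell_k+\frac{\Delta_k}3\le\ell_k+\frac{\Delta_k}2\le\frac32\Delta_k.\tag{18}$$

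Since $\Delta_k\to0$ and $\limsup\nu_k<\beta$, we have $d_k^\beta/\lambda_k\to0$. Thus (13) holds, and Lemma 4 gives

$$\|b^k-v^k\|_G\le\sqrt2\,d_k,\qquad\|e(b^k)\|\le C\lambda_k^\chi\Delta_k.\tag{19}$$

*Step 2: the point $b^k$ is accepted.* If it were rejected, then $\ell_k=0$, and (18) would give $d_k\le\Delta_k/2$. By (19), we would have $\|b^k-v^k\|_G<\Delta_k$, which is the acceptance condition. Hence $u^{k+1}=b^k$.

By (10) and (16),

$$k^2\lambda_k^\chi\le k^2\,4^{-(k-1)\chi\nu_k}\to0.$$

So (19) shows that the second term attains the minimum in stage (D):

$$\Delta_{k+1}=(k+1)^2\|e(u^{k+1})\|\le Ck^2\Delta_k^{1+\chi\nu_k}.\tag{20}$$

*Step 3: the cost of a cycle.* Let $v$ be the iterate after $T$ steps (4) from $u^k$. Use in turn the Lipschitz continuity of $e$, Lemma 1, (E), and (20) for the preceding cycle:

$$\|e(v)\|\le C\operatorname{dist}(v)\le C\operatorname{dist}(u^k)\le C\kappa\Delta_k/k^2\le\Delta_k/k.$$

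Stage (A) therefore ends after exactly $T$ steps, and the cycle takes at most $5T$ evaluations.

*Step 4: the order.* Put $\varepsilon_k=\|u^k-\bar u\|_G$. Inequality (12), with $\operatorname{dist}(u^k)\le\kappa\Delta_k/k^2$, gives $\varepsilon_k\le C\Delta_k$. Conversely, $\Delta_k=k^2\|e(u^k)\|\le Ck^2\varepsilon_k$. Combining these bounds with (20) and $\chi\nu_k\le1$, we find

$$\varepsilon_{k+1}\le Ck^6\varepsilon_k^{1+\chi\nu_k}.$$

Finally, $\varepsilon_k\le C4^{-k}$ by (10). Hence (16) implies both $k^6\varepsilon_k^{(\chi-c)\nu_k}\to0$ and $\varepsilon_k^{c\nu_k}\to0$. The first limit proves (17), and the second proves the last assertion. □

**Corollary 1** *Suppose that the method does not stop and that (E) holds at its limit $\bar u$.*

*(i) Let (S) hold at $\bar u$, and take $\nu_k\equiv\nu<\beta$. Then $\{u^k\}$ has Q-order at least $1+\nu(1-N/T)$. For $T=2N$ and $0<\epsilon<1/3$, an iterate within $\epsilon$ of $\bar u$ is reached after at most*

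$$t_0+\frac{40N}{\nu}\log\log\frac1\epsilon$$

*evaluations, where $t_0$ does not depend on $\epsilon$.*

*(ii) Let $\theta_1,\theta_2,\mathcal X,\mathcal Y$ be semialgebraic, and take $\nu_k=1/\log(k+2)$. Then $\{u^k\}$ converges Q-superlinearly, and all sufficiently late cycles take at most $5T$ evaluations.*

*Proof* The order in (i) follows from (17). For $T=2N$, take $c=1/3$. Choose $k_0$ so that the conclusions of Theorem 4 hold from $k_0$ on and $\varepsilon_{k_0}\le\exp(-1)$. Then

$$\varepsilon_{k_0+i}\le\exp\big(-(1+\nu/3)^i\big).$$

Each of these cycles takes at most $10N$ evaluations, and $\log(1+\nu/3)\ge\nu/4$. This gives the stated count.

In (ii), condition (S) holds for some $\beta>0$ by Section 2.3, and the sequence $\nu_k$ satisfies (16) for every $\beta>0$. □

For $\beta=1$, the order in (i) approaches two as $\nu\to1$ and $T/N\to\infty$.

## 5 Examples

### 5.1 Image restoration and conic problems

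In TV restoration, $\theta_1$ is a convex quadratic, $\mathcal X=\Re^n$, $\theta_2=0$, and $-A$ is a discrete gradient.

For anisotropic TV, $\mathcal Y$ is a box. Condition (P) holds, so Theorem 3 gives finite termination for denoising, deblurring and inpainting. The same theorem covers all solvable linear and convex quadratic programs, including degenerate ones.

For isotropic TV, $\mathcal Y$ is a product of unit discs. Near a point of the unit circle, the projection onto a disc is a selection of the smooth maps $z\mapsto z$ and $z\mapsto z/\|z\|$, which agree at that point. Taylor's formula gives (S) with $\beta=1$. Projection onto the positive semidefinite cone is also strongly semismooth [16], so (S) holds with $\beta=1$ for semidefinite programs in standard form. For these two classes, Corollary 1(i) applies whenever (E) holds at the limit. Condition (E) is a separate assumption there.

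### 5.2 Limits of the result

The RPDHG alone does not have the properties in Theorems 3 and 4. Take $n=m=1$, $A=0$, $\mathcal X=\Re$, $\mathcal Y=\{0\}$, $\theta_1(x)=rx^2/2$ and $\theta_2=0$. Starting with $y=0$ and $x\neq0$, step (4) gives $x^+=(1-\gamma/2)x$. Convergence is exactly linear, although (P), (S) and (E) all hold.

Condition (S) cannot simply be removed from Theorem 4, whatever deterministic correction is used. The following is a version of the classical resisting-oracle argument [12].

**Proposition 1** *There is an absolute constant $q\in(0,1)$ with the following property. Let $n=m=1$, $A=0$, $\mathcal X=\Re$, $\mathcal Y=\{0\}$ and $\theta_2=0$. Consider any deterministic method that accesses $\theta_1$ only through $P_1(z)$ and $\theta_1(P_1(z))$, for a fixed $r$. There is a strongly convex $\theta_1$ with Lipschitz derivative for which (E) holds and the $j$-th query has distance at least $q^j$ from the minimizer, for every $j\ge1$.*

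*Proof* Fix a $C^2$ function $g$ that vanishes outside $[-1,1]$ and satisfies $g(z)=z$ on $[-\frac12,\frac12]$. Choose $q\in(0,\frac16]$ with $q\|g''\|_\infty\le\frac14$. Start with $M_0(z)=rz^2/4$ and $m_0=0$.

Suppose that $M_j(z)-r(z-m_j)^2/4$ is constant on $H_j=[m_j-q^j,m_j+q^j]$. Given query number $j+1$, choose $\varsigma\in\{-1,1\}$ so that this query $z$ satisfies $\varsigma(z-m_j)\le0$. Put

$$m_{j+1}=m_j+2\varsigma q^{j+1},\qquad M_{j+1}(\cdot)=M_j(\cdot)-r\varsigma q^{2j+1}g\Big(\frac{\cdot-m_j}{q^j}\Big).$$

The interval $H_{j+1}$ lies in the middle half of $H_j$, so the hypothesis holds with $j+1$ in place of $j$. Also, $M_{j+1}''$ takes values in $[r/4,3r/4]$. The query has distance at least $q^{j+1}$ from $H_{j+1}$. Answer it with

$$z-M_{j+1}'(z)/r\qquad\text{and}\qquad M_{j+1}(z)-M_{j+1}'(z)^2/(2r).$$

Later modifications are supported in $H_{j+1}$ and do not affect this answer.

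The functions $M_j$ and their derivatives converge uniformly to a function $M$ and its derivative. The difference quotients of $M'$ lie in $[r/4,3r/4]$, and the minimizer $x^*$ of $M$ lies in every $H_j$. Hence $M$ is the Moreau envelope of $\theta_1=(M^*-|\cdot|^2/(2r))^*$, whose derivative has difference quotients in $[r/3,3r]$. All the answers are correct for this $\theta_1$. Finally, $|e_x|=|M'(x)|/r\ge|x-x^*|/4$ and $e_y=y$, so (E) holds. □

## 6 Conclusions

Two evaluations of the PDHG subproblems give a linear equation for a nearby solution. The equation is exact for piecewise linear-quadratic problems, and accurate to higher order under (S). A correction built from these equations preserves the global guarantees of the RPDHG for $rs>\rho(A^TA)/4$. It adds finite termination under (P), and superlinear convergence under (S) and (E) with parameters satisfying (16).

These results concern exact arithmetic. The superlinear estimate is asymptotic, and we have not bounded the number of cycles before it applies. The correction needs $\mathcal O(N^2)$ storage, and we report no numerical experiments. Limited-memory versions, and semialgebraic problems without an error bound, remain to be studied.
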